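# PHASE TRANSITIONS AT INTEGER LOADS IN THE M/G/c QUEUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smoothly the stationary mean waiting time of the first-come first-served M/G/c queue, $c\ge2$, depends on the offered load. The service time $V$ may have any distribution whose moment index $\alpha=\sup\{p:EV^p<\infty\}$ exceeds two. If $\alpha=\infty$, the mean waiting time is infinitely differentiable throughout the stability region. If $\alpha<\infty$, it is singular at every integer load $k=1,\dots,c-1$, with Hölder exponent exactly $2(c-k)(\alpha-1)-1$, and it is strictly smoother at all other loads below $k+1$. We give the singular part explicitly. The proof uses a likelihood ratio built on a small, adaptively chosen part of the arrival history.

**Keywords:** Multi-server queue, likelihood ratio, differentiability, heavy tails, phase transition.

## 1. Introduction

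This paper concerns the Kiefer–Wolfowitz recursion

$$X_{n+1}=R\big([X_n+V_ne_1-U_{n+1}\mathbf 1]^+\big),\tag{1.1}$$

where $X_n\in\mathbb R_+^c$ and $R$ sorts coordinates into increasing order. It describes the workloads found by successive jobs at a first-come first-served queue with $c$ servers. The first coordinate is the waiting time. We take the service times $V_n$ to be i.i.d. with mean one, and the interarrival times $U_n$ to be independent exponentials with rate $\rho$. The queue is stable for $\rho<c$. Its stationary mean waiting time $w(\rho)$ is then finite whenever $EV^2<\infty$ (Kiefer and Wolfowitz (1956)). No general formula for $w$ is known when $c\ge2$; see Kingman (2009).

Gradient estimation, optimization and series approximation all presuppose that such performance measures are smooth. Glynn and L'Ecuyer (1995) used likelihood ratios (LR's) to prove differentiability for geometrically recurrent stochastic recursions. Analyticity results under light-tail or geometric conditions appear in Zazanis (1992) and Heidergott and Hordijk (2003). Rhee and Glynn (2023) obtained first derivatives without geometric ergodicity, and applied their criteria to the heavy-tailed single-server queue. That queue suggests that tail conditions are only a technical convenience: for $c=1$, the function $w(\rho)=\rho EV^2/(2(1-\rho))$ is analytic whenever it is finite.

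We show that the situation is different as soon as there are two servers. Let $c\ge2$, suppose that $\alpha=\sup\{p:EV^p<\infty\}>2$, and put

$$\gamma_k=2(c-k)(\alpha-1)-1,\qquad \gamma_k^*=\gamma_k+1-2/\alpha,\qquad k=1,\dots,c-1.\tag{1.2}$$

Without any further condition on the service distribution, we prove that:

i) $w$ is of class $C^r$ on $(0,k+1)$ for every $r<\gamma_k$;

ii) $w$ is of class $C^r$ on $(0,k+1)\setminus\{k\}$ for every $r<\gamma_k^*$;

iii) if $\alpha<\infty$, then the Hölder exponent of $w$ at $k$ is exactly $\gamma_k$, and the singular part is an explicit Gaussian integral.

Thus $w$ is infinitely differentiable if and only if $V$ has moments of all orders. Otherwise the queue has a phase transition at each of the $c-1$ integers inside its stability region, and no expression that is analytic in the load can equal $w$. For $2<\alpha<5/2$, even the second derivative fails to exist at $\rho=c-1$.

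Integer loads are known to matter for the *tail* of the waiting time. The integer part of $\rho$ determines how many large jobs are needed to produce a long wait; see Whitt (2000), Scheller-Wolf and Vesilo (2006), and Foss and Korshunov (2012). The closest work is Blanchet and Murthy (2015), which treats two servers at load one. It identifies the mechanism that also operates here: large jobs block some servers and leave the others critically loaded. These results concern tails and finiteness of moments at a fixed load. To our knowledge, singularities of the finite function $w$ have not been established before. They resemble the rare-region singularities of Griffiths (1969) in statistical mechanics.

The difficulty is that the singular term may lie beneath arbitrarily many Taylor terms. Configurations with fewer than $c-k$ large jobs are far more likely than those that cause the singularity, and we must show that they contribute more smoothly. The LR's of Glynn and L'Ecuyer (1995) involve every transition in a regenerative cycle, and a single large job already makes a cycle long. We instead change measure only on a part of the past that determines the present waiting time. This construction borrows the clan of ancestors of Fernández, Ferrari and Garcia (2001), and the use of LR's on Poisson stopping sets, as in Zuyev (1999). We pass from approximation to smoothness by Bernstein's classical dyadic argument. Holtz, Nazarov and Peres (2011) make a related use of it for coin-tossing algorithms.

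The plan is as follows. Section 2 collects comparison and approximation tools. Section 3 localizes the waiting time and constructs the LR. Section 4 evaluates what the localization omits. The main theorems are proved in Section 5, and Section 6 gives examples.

## 2. Comparison and Approximation Lemmas

Let $F$ be the distribution of $V$. Write $\bar F=1-F$, $\bar F_e(v)=\int_v^\infty\bar F(u)\,du$ and $m_2=EV^2$. Our standing assumption is:

**(A1)** $c\ge2$, $V>0$, $EV=1$, and $\alpha\in(2,\infty]$.

We fix $p\in(2,\alpha)$, and will eventually let $p\uparrow\alpha$. Since arrivals are Poisson, $w(\rho)$ is also the stationary mean virtual waiting time.

Suppose that jobs with arrival times $a_1<a_2<\cdots$ and sizes $s_1,s_2,\dots$ enter a queue with $m$ servers. Job $n$ starts service at

$$b_n=\max\big(a_n,\ \text{the $m$-th largest of } \{b_l+s_l:l<n\}\big),\tag{2.1}$$

where the second entry is $-\infty$ if $n\le m$. Induction on $n$ gives two comparisons.

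**(C1)** Deleting jobs delays no remaining job. Later arrivals do not affect earlier ones.

**(C2)** Let $c=k+j$, and designate some jobs as exceptional. A job with at most $j-1$ exceptional predecessors waits no longer than it would in a $(k+1)$-server queue fed only by its non-exceptional predecessors.

For (C2), note that the $c$-th largest of a set of numbers is at most the $(k+1)$-th largest of those left after removing up to $j-1$ of them.

**Lemma 1.** *Let $\bar\rho<m$, and let $X(t)$ be the workload vector of the M/G/m queue. Uniformly in $\rho\le\bar\rho$:*

*(a) $E|X(t)|^{p-1}\le C$ for all $t$, if the queue starts empty or in steady state;*

*(b) the expected time to empty from state $\xi$ is at most $C(1+|\xi|)$.*

*Proof:* Let $\mathcal A$ be the generator, and put $g_q(\xi)=\sum_i\xi_i^q$ for $q\in\{2,p\}$. For each $\eta>0$,

$$E[(u+V)^q-u^q]\le q(1+\eta)u^{q-1}+C_\eta .$$

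An arrival joins the smallest coordinate $u$, and $u^{q-1}\le m^{-1}\sum_i\xi_i^{q-1}$. Choosing $(1+\eta)\bar\rho<m$, we obtain

$$\mathcal Ag_q(\xi)\le C-\eta'\sum_i\xi_i^{q-1}$$

for some $\eta'>0$. With $q=p$, Dynkin's formula bounds the time averages of $E\sum_iX_i(t)^{p-1}$. From the empty state this expectation increases to its stationary value, which proves (a).

By concavity, $\mathcal A\sqrt{1+g_2}\le\mathcal Ag_2/(2\sqrt{1+g_2})$, and this is below a negative constant outside a bounded set. That set is therefore reached in expected time $C(1+|\xi|)$. From there, an arrival-free interval of fixed length empties the queue. A failed attempt leaves a workload of bounded mean, so geometric trials give (b). □

For $r=n+\eta$ with $n$ an integer and $0\le\eta<1$, a function is *of class $C^r$* if it has $n$ continuous derivatives, the last being locally $\eta$-Hölder. A function $g$ has an *expansion of order $r$ at $k$* if

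$$g(k+\epsilon)=Q(\epsilon)+O(|\epsilon|^r)$$

for some polynomial $Q$. The supremum of such $r$ is the *Hölder exponent* of $g$ at $k$.

Below, $x$ is a large scale parameter, and $\tilde O(\cdot)$ denotes a bound that holds up to a constant and a power of $\log x$. A family $(g_x)$ of smooth functions on a compact interval $J$ is *admissible* if, for some $b$,

$$\sup_J|g_x^{(n)}|\le C_nx^{b+n/2}\qquad\text{for all }n\ge0.$$

**Lemma 2.** *Let $(g_x)$ be admissible and let $0<r<\gamma$.*

*(a) If $|g-g_x|=\tilde O(x^{-\gamma/2})$ uniformly on $J$, then $g$ is of class $C^r$ on $J$.*

*(b) If the same bound holds uniformly on $|\rho-k|\le x^{-1/2}$, where $k$ is interior to $J$, then $g$ has an expansion of order $r$ at $k$.*

*Proof:* We may assume that $r$ is not an integer. Put $n=\lfloor r\rfloor$ and $h_i=g_{4^{i+1}}-g_{4^i}$ for $i\ge i_0$. On an interval of unit length, the Landau–Kolmogorov inequality states that

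$$\|h^{(l)}\|_\infty\le C_N\big(\|h\|_\infty+\|h\|_\infty^{1-l/N}\|h^{(N)}\|_\infty^{l/N}\big),\qquad l<N.$$

Rescale it to intervals of length $2^{-i}$ and take $N$ large. This yields

$$|h_i^{(l)}|\le C2^{i(l-r)},\qquad 0\le l\le n+1,$$

on $J$ in case (a), and on $|\rho-k|\le2^{-i-1}$ in case (b).

In case (a), $\sum h_i$ converges together with $n$ derivatives. An increment of its $n$-th derivative over a distance $\epsilon$ is at most

$$C\sum_i\min\big(2^{i(n-r)},\,\epsilon2^{i(n+1-r)}\big)\le C\epsilon^{r-n}.$$

In case (b), let $Q$ be the sum of the degree-$n$ Taylor polynomials at $k$ of $g_{4^{i_0}}$ and of all the $h_i$. Suppose that $2^{-i_1-1}<|\epsilon|\le2^{-i_1}$. Then $g-g_{4^{i_1}}=O(|\epsilon|^r)$ at $k+\epsilon$. The Taylor remainders of $g_{4^{i_0}}$ and of the $h_i$ with $i<i_1$ sum to $O(|\epsilon|^r)$. So do the Taylor polynomials of the $h_i$ with $i\ge i_1$. □

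## 3. LR's for a Localized Waiting Time

Fix $k\in\{1,\dots,c-1\}$ and a compact interval $J\subset(0,k+1)$. Choose $\delta>0$ so that $J\subset[3\delta,k+1-3\delta]$, and so that $\operatorname{dist}(k,J)\ge3\delta$ if $k\notin J$. All estimates are uniform in $\rho\in J$. Put

$$j=c-k,\qquad\beta=j(p-1),\qquad y=\frac{x}{(\log x)^3},\qquad H=x^{\beta(p-1)/(p-2)}.$$

Note that $\beta>1$. A job is *long* if its size exceeds $y$, and *short* otherwise.

Let $\Pi$ be the Poisson process of jobs $(a,s)$ arriving in $[-H,0]$. Its intensity is $\rho\,da\,F(ds)$. For a finite set $\xi$ of jobs, let $W(\xi)$ be the virtual waiting time at time $0$ in the initially empty $c$-server queue fed by $\xi$.

By Lemma 1, the stationary queue empties during $[-H,0]$ except with probability $O(1/H)$. When it does, its waiting time at $0$ is $W(\Pi)$. Hölder's inequality therefore gives

$$\|W(\Pi)\|_{p-1}\le C,\qquad w(\rho)=EW(\Pi)+O(x^{-\beta}).\tag{3.1}$$

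We next discard two unlikely events. For a small constant $\theta$, let $B=2+4/\theta$. Divide the negative time axis into blocks of length $B'y$. Call a block *clearing* if the following comparison queue empties during it: the queue has $k+1$ servers, starts the block with every workload equal to $By$, and receives the jobs of $\Pi$ that arrive in the block. Let $\mathcal G$ be the event that:

**(G1)** in every interval of length $T\ge y/\theta$, the arriving jobs of size at most $\theta T$ bring at most $(k+1-\delta)T$ work;

**(G2)** for every $u\in[-H,0]$, the interval $[u-x,u]$ contains a clearing block.

**Lemma 3.** *One can choose $\theta<\delta/c$ and then $B'$ so that $P(\mathcal G^c)=O(1/H)$.*

*Proof:* Consider a compound Poisson variable with jumps in $[0,b]$ and variance at most $\sigma^2$. By Bennett's inequality, it exceeds its mean by $u$ with probability at most $(e\sigma^2/(ub))^{u/b}$.

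Suppose that (G1) fails and $x$ is large. Then there are integers $n\in[-H-1,0]$ and $T\ge y/\theta$ such that the jobs of size at most $\theta T$ arriving in $[n,n+T+1]$ bring at least $\delta T$ more work than their mean. For given $n$ and $T$ this has probability at most $(C/(\theta T))^{\delta/\theta}$. The sum over $n$ and $T$ is $O(Hy^{1-\delta/\theta})$, which is $O(1/H)$ for small $\theta$.

By Lemma 1(b), each block is clearing with probability at least $1/2$ if $B'$ is large. The blocks are independent, so (G2) fails with probability $O(H2^{-x/(B'y)})=O(1/H)$. □

Say that a long job $(a,s)$ *reaches* time $u$ if $a<u\le a+Bs$. This notion ignores the job's own waiting time. The next lemma shows when that is safe.

**Lemma 4.** *Assume (G1), and suppose that fewer than $j$ long jobs reach $u\le0$. Among the jobs that arrived before $u$ and are present at $u$, every long job reaches $u$, and every short job leaves by time $u+By$.*

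*Proof:* Delete all arrivals from time $u$ onwards. A *full period* is a maximal interval on which all servers are busy.

A full period of length $T\ge y/\theta$ serves at least $j$ jobs of size greater than $\theta T$. Otherwise, the smaller jobs would receive at least $cT-(j-1)T=(k+1)T$ service in it. But fewer than $c$ jobs are present just before it begins, so by (G1) the smaller jobs supply at most $c\theta T+(k+1-\delta)T<(k+1)T$.

Call a full period of length $T$ *near* if it ends at or after $u-T$. Suppose that a longest near period has length $T\ge y/\theta$. Consider a job $(a,s)$ with $s>\theta T$ that is served during it, and let $b$ be its starting time. Then $b\ge u-2T-s$. If $b-a>2T+s$, the full period in which this job waited would be near and longer than $T$. Hence

$$u-a\le2(2T+s)\le Bs.$$

So at least $j$ long jobs reach $u$, a contradiction. All near periods are therefore shorter than $y/\theta$.

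Now let $(a,s)$ be present at $u$, so that $b+s>u$. If $b-a>s$, the full period in which it waited is near. Thus $b-a\le\max(s,y/\theta)$, and both assertions follow. □

A long job $(a,s)$ is a *parent* of time $u$ if

$$a<u\le a+Bs+x .$$

The parents of a job are the parents of its arrival time. The expected number of parents of a fixed time is at most $\rho\lambda_x$, where

$$\lambda_x=\int_{s>y}(Bs+x)\,F(ds)=\tilde O(x^{1-p}).\tag{3.2}$$

The *clan* $\mathcal C\subset\Pi$ consists of the parents of time $0$, their parents, and so on. Let $\mathcal T$ consist of $0$ and the arrival times of the clan. Let $\mathcal R$ consist of the clan and all jobs of $\Pi$ arriving in $\bigcup_{u\in\mathcal T}[u-x,u)$.

**Proposition 1.** *On $\mathcal G\cap\{|\mathcal C|<j\}$, we have $W(\Pi)=W(\mathcal R)$ almost surely.*

*Proof:* We show, in increasing order of $u\in\mathcal T$, that the waiting time at $u$ is the same under $\Pi$ and under $\mathcal R$.

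Let $u'$ be the start of a clearing block inside $[u-x,u]$. Every long job reaching $u'$ is a parent of $u$, so there are at most $j-1$ such jobs. Designate them as exceptional. By Lemma 4, all other jobs that arrived before $u'$ leave by $u'+By$.

By (2.1), a job arriving in the block therefore starts no later than the maximum of three times: its arrival time, $u'+By$, and the $(k+1)$-th largest departure time among the earlier arrivals in the block. By induction, it starts no later than in the comparison queue.

At a time $\tau$ in the block when the comparison queue is empty, the queue fed by $\Pi$ thus contains only parents of $u$. These have the same departure times under $\mathcal R$, by the induction hypothesis. By (C1), every other job of $\mathcal R$ that arrived before $\tau$ has left. The two queues agree at $\tau$, and they receive the same arrivals from $\tau$ until $u$. □

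Define the localized waiting time

$$Y_x=W(\mathcal R)\,I(|\mathcal C|<j).$$

It may depend on jobs as old as $H$. Nevertheless, its mean is as smooth as that of a simulation of length $x$.

**Proposition 2.** *The family $\rho\mapsto E_\rho Y_x$ is admissible on $J$.*

*Proof:* To *explore* a time $u$ is to reveal $\Pi$ on the region consisting of all possible parents of $u$ and all jobs arriving in $[u-x,u)$. This region has $da\,F(ds)$-measure at most $x+\lambda_x\le2x$.

Explore time $0$, and then, one by one, the arrival times of the clan members found. Stop when at least $j$ members have been found or none remains to be explored. At most $j$ times are explored, and $Y_x$ is a function of the resulting record.

Each newly revealed region is determined by the preceding record. Conditionally on that record, $\Pi$ is Poisson on the new region. If the total measure revealed is $v$, append to the record a conditionally independent Poisson count of mean $\rho(2jx-v)$. Let $N$ be the number of revealed jobs plus this count. Multiplying the conditional LR's shows that the LR of the record, for $\rho$ relative to $\rho_0\in J$, is

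$$\Lambda(\rho)=(\rho/\rho_0)^N\exp\{-2jx(\rho-\rho_0)\}.$$

Since $E_{\rho_0}\Lambda(\rho)=1$ for all $\rho>0$, the variable $N$ is Poisson with mean $2jx\rho_0$. For complex $\rho=\rho_0(1+\zeta)$ and $q=(p-1)/(p-2)$, it follows that

$$E_{\rho_0}|\Lambda(\rho)|^q=\exp\big\{2jx\rho_0\big(|1+\zeta|^q-1-q\operatorname{Re}\zeta\big)\big\}.$$

This is bounded for $|\rho-\rho_0|\le x^{-1/2}$. Since $0\le Y_x\le W(\Pi)$, (3.1) and Hölder's inequality show that $E_{\rho_0}[Y_x\Lambda(\rho)]$ is analytic and uniformly bounded on that disc. Cauchy's estimate bounds its $n$-th derivative at $\rho_0$ by $C_nx^{n/2}$. □

Combining (3.1), Lemma 3 and Proposition 1, and using Hölder's inequality on $\mathcal G^c$, we obtain

$$w(\rho)=E_\rho Y_x+E[W(\Pi);\,|\mathcal C|\ge j]+O(x^{-\beta}).\tag{3.3}$$

## 4. A Representation for the Mean Waiting Time

We now evaluate the second term of (3.3). A *chain* is a tuple $z$ of long jobs $(-t_i,s_i)$, $1\le i\le j$, such that

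$$0<t_i-t_{i-1}\le Bs_i+x,\qquad t_0=0.$$

Let $\mu$ be the measure $\prod_i dt_i\,F(ds_i)$ on the set of chains.

Write $z=(t,\omega)$, where $t=t_1$, and $\omega$ lists the sizes and the gaps $t_i-t_{i-1}$ for $i\ge2$. Then $\mu(dz)=dt\,\nu(d\omega)$ on $0<t\le L$, where $L=Bs_1+x$. By (3.2) and $EV^p<\infty$,

$$\int L^q\,d\nu=\lambda_x^{j-1}\int_{s>y}(Bs+x)^qF(ds)=\tilde O(x^{q-1-\beta}),\qquad 0\le q\le2.\tag{4.1}$$

If job $i$ of a chain did not wait, it would leave at time $d_i=s_i-t_i$. The number of servers available to other jobs at a time $u\ge-t$ would then be the slope of

$$\kappa(u)=ku+\sum_{i=1}^j(u-d_i)^+ .$$

Let $S(v)$ be the work of $\Pi$ arriving in $[-v,0]$, continued as a compound Poisson process for $v>H$. If the available servers were pooled, the waiting time at $0$ would be

$$\Psi(z)=\kappa^{-1}\Big(\sup_{0\le v\le t}\{S(v)+\kappa(-v)\}\Big).\tag{4.2}$$

Since $\kappa$ has slope at least $k\ge1$, its inverse is 1-Lipschitz and $0\le\Psi\le S(t)$.

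**Lemma 5.** *For every chain with $t_j\le H$,*

$$E|W(\Pi\cup z)-\Psi(z)|\le C(1+t^{1/p}).$$

*Proof:* Write $W=W(\Pi\cup z)$. Let $D_i$ be the waiting time of job $i$ of the chain, and put $D=\sum_iD_i$. Let $U$ be the unfinished work of the jobs of $\Pi$ at time $-t$. Let $V^*$ be the largest size among the jobs of $\Pi$ arriving in $[-t,0]$, or zero if there are none.

Apply (C2) with the chain as the exceptional set. If $X$ is the workload vector of the $(k+1)$-server queue fed by $\Pi$, then $D_i\le|X(-t_i)|$ and $U\le c|X(-t)|$. Hence $E[D+U]\le C$ by Lemma 1. Also $EV^*\le(\rho t\,EV^p)^{1/p}$.

Let $0\le v\le t$. The service interval of chain job $i$ is $[-t_i,d_i]$ shifted by $D_i$. The server time in $[-v,W]$ that is not used by the chain is therefore within $D$ of $\kappa(W)-\kappa(-v)$. Fewer than $c$ jobs remain at time $W$, so

$$S(v)\le\kappa(W)-\kappa(-v)+D+cV^* .$$

Conversely, if $W>0$, let $-v$ be the later of $-t$ and the start of the full period ending at $W$. All servers are busy on $[-v,W]$. The work of $\Pi$ present just before $-v$ is at most $U+cV^*$. Therefore

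$$\kappa(W)-\kappa(-v)-D\le S(v)+U+cV^* .$$

If $W=0$, this inequality holds with $v=0$. The two bounds give $|\kappa(W)-\kappa(\Psi)|\le D+U+cV^*$, and the lemma follows. □

**Theorem 1.** *Assume A1, and put $\Phi_x(\rho)=\int E_\rho\Psi(z)\,\mu(dz)$. Then, uniformly on $J$,*

$$w(\rho)=E_\rho Y_x+\rho^j\Phi_x(\rho)+\tilde O(x^{1/p-\beta}).\tag{4.3}$$

*Proof:* Let $N^*$ be the number of chains contained in $\Pi$. Every member of such a chain belongs to the clan. If $|\mathcal C|\ge j$, the $j$ most recent clan members form a chain, because a parent of time $u$ is also a parent of every time between its own arrival and $u$. Thus $N^*=0$, $N^*=1$ or $N^*\ge1$ according as $|\mathcal C|<j$, $|\mathcal C|=j$ or $|\mathcal C|>j$. Consequently,

$$0\le E[W(\Pi)N^*]-E[W(\Pi);|\mathcal C|\ge j]\le E[W(\Pi)N^*;|\mathcal C|>j].\tag{4.4}$$

The multivariate Mecke formula (Last and Penrose (2017), Theorem 4.4) states that, for non-negative $g$,

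$$E[g(\Pi)N^*]=\rho^j\int_{t_j\le H}Eg(\Pi\cup z)\,\mu(dz).$$

Take $g=W$. By Lemma 5 and (4.1), replacing $W(\Pi\cup z)$ by $\Psi(z)$ costs $\tilde O(x^{1/p-\beta})$. If $t_j>H$, then $Bs_i+x>H/j$ for some $i$. Since $E\Psi\le\rho t$, removing the restriction $t_j\le H$ costs $O(H^{2-p})=O(x^{-\beta})$.

It remains to bound the right side of (4.4). The clan of $\Pi\cup z$ has more than $j$ members only on the event $O_z$ that $\Pi$ contains a parent of one of $0,-t_1,\dots,-t_j$. By (3.2), $P(O_z)\le C/x$. The Cauchy–Schwarz inequality gives

$$E[\Psi;O_z]\le E[S(t);O_z]\le\rho tP(O_z)+\sqrt{\rho m_2tP(O_z)}\le C(1+t/x).$$

By (4.1), the $\mu$-integral of this bound is $\tilde O(x^{-\beta})$. The Mecke formula and Lemma 5 now show that the right side of (4.4) is $\tilde O(x^{1/p-\beta})$. Substitution in (3.3) completes the proof. □

## 5. Smoothness and Singularities of the Mean Waiting Time

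We shall use Kingman's bound: a Lévy process with drift $-a<0$ and variance rate $\sigma^2$ has an all-time supremum of mean at most $\sigma^2/(2a)$. In particular,

$$M^*=\sup_{v\ge0}\{S(v)-(k+1)v\}$$

has bounded mean for $\rho\in J$. We put $d=\min_id_i$ and $\ell_i=d_i+t$. The $\ell_i$ depend only on $\omega$, and $\ell_1=s_1$.

To *mollify* a function of $\rho$ is to convolve it with a smooth, even, compactly supported probability density, scaled to width $x^{-1/2}$. Mollifying a uniformly bounded family produces an admissible family.

**Theorem 2.** *Assume A1, and let $1\le k\le c-1$. Then:*

*(i) $w$ is of class $C^r$ on $(0,k+1)$ for every $r<\gamma_k$;*

*(ii) $w$ is of class $C^r$ on $(0,k+1)\setminus\{k\}$ for every $r<\gamma_k^*$.*

*Proof:* For (i), let $\Psi^0$ be (4.2) with $S(v)$ replaced by $\rho v$. Doob's inequality gives $E|\Psi-\Psi^0|\le C\sqrt t$. Moreover, $\Psi^0\le\rho t$, and $\Psi^0$ is Lipschitz in $\rho$ with constant $t$.

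By (4.1), $\Phi_x$ is therefore within $\tilde O(x^{1/2-\beta})$ of a bounded function with Lipschitz constant $\tilde O(x^{1-\beta})$. Mollification changes that function by $\tilde O(x^{1/2-\beta})$. In view of Theorem 1 and Proposition 2, Lemma 2(a) applies to $w$ with $\gamma=2\beta-1$. Letting $p\uparrow\alpha$ proves (i).

For (ii), it suffices to approximate $\Phi_x$ within $\tilde O(x^{-\beta})$ by an admissible family when $k\notin J$. Lemma 2(a) then applies with $\gamma=2\beta-2/p$, which tends to $\gamma_k^*$.

If $J\subset(0,k)$, then $k\Psi\le\sup_v\{S(v)-kv\}$, which has bounded mean. So $\Phi_x=\tilde O(x^{-\beta})$.

Now let $J\subset(k,k+1)$, and let $0\le v\le t$. If $v\le-d$, then $S(v)+\kappa(-v)\le\kappa(0)+M^*$. If $v\ge-d$, then

$$S(v)+\kappa(-v)=S(t)+\kappa(-t)+\big[k(t-v)-(S(t)-S(v))\big].$$

Since $\rho\ge k+\delta$, the supremum of the bracket has bounded mean. Up to an error of bounded mean, the supremum in (4.2) is thus attained at $v=0$ or $v=t$. Equivalently, $E|\Psi-\phi_t(S(t))|\le C$, where

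$$\phi_t(s)=(K^{-1}(s)-t)^+,\qquad K(v)=kv+\sum_i(v-\ell_i^+)^+ .$$

The function $\phi_t$ is piecewise linear with slopes in $[0,1]$. Its breakpoints are among $K(t)$ and the $K(\ell_i^+)$. Let $\Delta(t)$ be the distance from $\rho t$ to this set of points, and put $\chi=\sup_{v\le L}|S(v)-\rho v|$. Linearizing at $\rho t$ gives

$$|E\phi_t(S(t))-\phi_t(\rho t)|\le E(\chi-\Delta(t))^+ .$$

Each of the functions $\rho t-K(t)$ and $\rho t-K(\ell_i^+)$ has at most two intervals of monotonicity in $t$, with slopes at least $\delta$ in absolute value. Hence $\int_0^L(\chi-\Delta(t))^+dt\le C\chi^2$. Since $E\chi^2\le CL$, (4.1) yields

$$\Phi_x(\rho)=\int\nu(d\omega)\int_0^L(K^{-1}(\rho t)-t)^+dt+\tilde O(x^{-\beta}).\tag{5.1}$$

Consider the inner integral for $k+\delta\le\rho\le k+1-\delta$. It vanishes identically if some $\ell_i\le0$. Otherwise, its integrand is positive exactly on $(0,t^*)$, where $t^*$ is the positive root of $K(t)=\rho t$. Since $K(t)\ge(k+1)t-s_1$, we have $t^*\le s_1/\delta\le L$. The inner integral therefore equals

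$$\rho^{-1}\int_0^\infty(\rho v-K(v))^+dv.$$

The last integral has derivative $(t^*)^2/2$ in $\rho$. Moreover, $t^*$ is Lipschitz in $\rho$ with constant $L/\delta$, because $K$ has slope at least $k+1$ at $t^*$.

The main term of (5.1) is thus bounded, and its derivative has Lipschitz constant $\tilde O(x^{1-\beta})$. Since the kernel is even, mollification changes it by $\tilde O(x^{-\beta})$. □

We turn to the integer load itself. Let $\mathcal N$ be a standard normal variable, put $\sigma_k^2=km_2$, and define

$$\psi(\epsilon,v)=E\Big(\epsilon+\frac{\sigma_k\mathcal N}{\sqrt v}\Big)^+,\qquad
\Sigma_k(\epsilon)=\frac{k^{c-k-1}}{(c-k)!}\int_0^\infty\bar F_e(v)^{c-k}\,\psi(\epsilon,v)\,dv.\tag{5.2}$$

The integral converges because $\bar F_e\le1$ and $\bar F_e$ is integrable.

**Theorem 3.** *Assume A1, and let $1\le k\le c-1$. For every $r<\gamma_k^*$ there is a polynomial $Q$ such that*

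$$w(k+\epsilon)=Q(\epsilon)+\Sigma_k(\epsilon)+O(|\epsilon|^r)\qquad\text{as }\epsilon\to0.$$

*Proof:* Take $J=[k-\frac12,k+\frac12]$ and $\rho=k+\epsilon$ with $|\epsilon|\le x^{-1/2}$. Put $M_t=\sup_{v\le t}\{S(v)-kv\}$. We claim that

$$|k\Psi-M_tI(d>0)|\le(M_t-|d|)^++M^*.\tag{5.3}$$

If $d>0$, then $\Psi=\kappa^{-1}(M_t)$, so $\min(M_t,kd)\le k\Psi\le M_t$. If $d\le0$, then $\kappa(0)-\kappa(-v)\ge kv+\min(v,|d|)$, so $k\Psi\le\max(M^*,M_t-|d|)$. This proves (5.3).

For fixed $\omega$ we have $d=\min_i\ell_i-t$. Hence

$$\int_0^LE(M_t-|d|)^+dt\le EM_L^2\le C(L+L^2/x).$$

By (4.1), the error in (5.3) contributes $\tilde O(x^{-\beta})$ to $\Phi_x$.

Any $j$ long jobs with $s_i>t_i$ for all $i$ form a chain when ordered by age. Therefore

$$\mu(d>0,\ t>v)=G_y(v):=\frac1{j!}\Big(\int_v^\infty\bar F(\max(u,y))\,du\Big)^j.$$

We have $G_y(v)\le C\max(v,y)^{-\beta}$. For $v\ge y$, it equals $G(v):=\bar F_e(v)^j/j!$.

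For a random walk $(\zeta_l)$ started at zero, $E\max_{l\le n}\zeta_l=\sum_{l=1}^nE\zeta_l^+/l$; see Spitzer (1956). By discretization, $EM_t=\int_0^tv^{-1}E(S(v)-kv)^+dv$. Thus

$$\Phi_x(\rho)=\frac1k\int_0^\infty G_y(v)\,\frac{E(S(v)-kv)^+}{v}\,dv+\tilde O(x^{-\beta}).\tag{5.4}$$

Let $q=\min(p,3)$. For a standardized sum of $n$ i.i.d. terms with bounded standardized $q$-th moment, the non-uniform Berry–Esseen inequality bounds the error of the normal distribution function at $u$ by $Cn^{1-q/2}(1+|u|)^{-q}$; see Petrov (1995). Apply it to $S(v)$ with $n=\lceil v\rceil$, and integrate over $u$. Since $(3-q)/2\le1/p$, we obtain for $v\ge1$ that

$$|E(S(v)-kv)^+-v\psi(\epsilon,v)|\le C\big(v^{1/p}+|\epsilon|\sqrt v\big).$$

The second term accounts for replacing the variance rate $\rho m_2$ by $km_2$. The bound also holds for $v<1$, where both terms on the left are $O(\sqrt v)$.

Inserting this estimate in (5.4) costs $\tilde O(x^{1/p-\beta})$. The integral itself is $\tilde O(x^{1/2-\beta})$, so replacing $\rho^j$ by $k^j$ in (4.3) costs $\tilde O(x^{-\beta})$. We conclude that, for $|\epsilon|\le x^{-1/2}$,

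$$w(k+\epsilon)-\Sigma_k(\epsilon)=E_{k+\epsilon}Y_x+k^{j-1}\int_0^y(G_y-G)(v)\,\psi(\epsilon,v)\,dv+\tilde O(x^{1/p-\beta}).$$

The first term on the right is admissible by Proposition 2. So is the second, because $|G_y-G|\le1$, $\psi\le|\epsilon|+\sigma_kv^{-1/2}$, and $|\partial_\epsilon^n\psi|\le C_nv^{(n-1)/2}$ for $n\ge1$. Apply Lemma 2(b) with $\gamma=2\beta-2/p$, and let $p\uparrow\alpha$. □

The contributions of different scales $v$ to the singularity of (5.2) cannot cancel. For this reason, our main result needs no regularity of the tail.

**Theorem 4.** *Assume A1 with $\alpha<\infty$. For each $k=1,\dots,c-1$, the Hölder exponent of $w$ at $k$ is exactly*

$$\gamma_k=2(c-k)(\alpha-1)-1 .$$

*Proof:* Theorem 2 gives the lower bound. For the upper bound, let $\nabla_\epsilon^{2n}$ denote the central difference of order $2n$ at zero, with step $\epsilon>0$. The second derivative of $\psi(\cdot,v)$ is the centered normal density with variance $\sigma_k^2/v$. Fourier inversion therefore gives

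$$(-1)^{n-1}\nabla_\epsilon^{2n}\psi(\cdot,v)=\frac1{2\pi}\int_{\mathbb R}\frac{(2\sin(\epsilon u/2))^{2n}}{u^2}\,e^{-\sigma_k^2u^2/(2v)}\,du .$$

This is positive for every $v$. For $\epsilon^{-2}/2\le v\le\epsilon^{-2}$, it is at least a positive constant times $\epsilon$. Since $\bar F_e$ is non-increasing, there is $\eta_n>0$ such that

$$|\nabla_\epsilon^{2n}\Sigma_k|\ge\eta_n\,\epsilon^{-1}\bar F_e(\epsilon^{-2})^j.\tag{5.5}$$

Suppose that $w$ has an expansion of order $r>\gamma_k$ at $k$. Since $\alpha>2$, we may assume that $r<\gamma_k^*$. By Theorem 3, $\Sigma_k$ has an expansion of order $r$ at zero. For large $n$, the left side of (5.5) is then $O(\epsilon^r)$. Hence

$$\bar F_e(v)=O(v^{-a}),\qquad a=\frac{r+1}{2j}>\alpha-1.$$

This implies $EV^q<\infty$ for all $q<a+1$, contradicting the definition of $\alpha$. □

Taking $k=c-1$ in Theorems 2 and 4 gives the following criterion.

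**Corollary 1.** *Assume A1, and let $n\ge1$ be an integer. If $\alpha>(n+3)/2$, then $w$ is $n$ times continuously differentiable on $(0,c)$. If $\alpha<(n+3)/2$, then $w$ is not $n$ times differentiable at $c-1$. In particular, $w$ is infinitely differentiable on $(0,c)$ if and only if all moments of $V$ are finite.*

**Remark 1.** By Little's law, Theorems 2 and 4 and Corollary 1 hold equally for the mean queue length $\rho w(\rho)$ and for the mean number in system.

**Remark 2.** We do not determine the exact exponent at non-integer loads; Theorem 2(ii) is only a lower bound. The case $\alpha\le2$ is not covered, since the error in Lemma 5 is then no longer small compared with the fluctuations of $S$. The Poisson assumption is used in both Proposition 2 and Theorem 1.

## 6. Examples

**Example 1.** Suppose that $\bar F(v)\sim Av^{-\alpha}$ with $A>0$ and $2<\alpha<\infty$, as for Pareto service times. The leading singular term can then be computed.

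**Proposition 3.** *In this setting, let $1\le k\le c-1$, $j=c-k$ and $\gamma=\gamma_k$, and put*

$$A_k=\frac{k^{j-1}}{j!}\Big(\frac A{\alpha-1}\Big)^j.$$

*If $\gamma$ is not an even integer, there is a polynomial $Q$ such that*

$$w(k+\epsilon)=Q(\epsilon)+(1+o(1))\,\frac{A_k\,\Gamma(1-\gamma/2)}{\sqrt\pi\,\gamma(\gamma-1)\,(2km_2)^{(\gamma-1)/2}}\;|\epsilon|^{\gamma}.$$

*If $\gamma=2n+2$ for an integer $n\ge0$, the same holds with $\Gamma(1-\gamma/2)$ replaced by $(-1)^n\log(\epsilon^{-2})/n!$.*

*Proof:* For $\epsilon\ne0$, put $u=\epsilon^2/(2\sigma_k^2)$. Differentiating (5.2) twice gives

$$\Sigma_k''(\epsilon)=\frac1{\sqrt{2\pi\sigma_k^2}}\int_0^\infty g(v)e^{-uv}dv,\qquad g(v)=k^{j-1}G(v)\sqrt v\sim A_kv^{-\gamma/2}.$$

Subtract from $e^{-uv}$ its Taylor terms of degree less than $\gamma/2-1$. These are integrable against $g$ and contribute a polynomial in $u$.

If $\gamma$ is not even, rescale $v$ by $1/u$. Since $g(v)\le Cv^{-\gamma/2}$, dominated convergence shows that the remaining integral is asymptotic to $A_k\Gamma(1-\gamma/2)u^{\gamma/2-1}$.

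If $\gamma=2n+2$, the remaining integral equals

$$\frac{(-u)^n}{n!}\int_0^{1/u}v^ng(v)\,dv+O(u^n)\sim A_k\frac{(-u)^n}{n!}\log\frac1u .$$

As $\Sigma_k$ is continuously differentiable, we may integrate twice from zero. Theorem 3 then gives the result. □

For instance, take two servers and $\alpha=9/4$. At half of the queue's capacity,

$$w(1+\epsilon)=w(1)+w'(1)\epsilon+(1+o(1))\,\frac{16A\,\Gamma(1/4)}{15\sqrt\pi\,(2m_2)^{1/4}}\,|\epsilon|^{3/2}.$$

With four servers and the same service distribution, the singular terms at loads $3$, $2$ and $1$ have orders $|\epsilon|^{3/2}$, $\epsilon^4\log|\epsilon|$ and $|\epsilon|^{13/2}$, respectively.

**Example 2.** Lognormal and Weibull service times have $\alpha=\infty$. By Corollary 1, $w$ is infinitely differentiable on $(0,c)$, even when $V$ has no exponential moment. In that heavy-tailed case, we leave open whether $w$ is analytic at the integers.
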